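# The Maximum Angular-Metric Traveling Salesman Problem with an Even Number of Vertices: Worst-Case Bounds and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum angular-metric traveling salesman problem (MaxAngle TSP) asks for a tour through $n$ points in the plane with the largest sum of turning angles or, equivalently, the smallest sum of inner angles. Aichholzer et al. showed that for odd $n$ the smallest sum of inner angles is $\pi$ and that an optimal tour can be found in $O(n\log n)$ time. For even $n$ they proved the upper bound $2\pi$ and left open both the complexity and the shape of the worst instances.

We first show that for every even $n\ge4$ a tour whose inner angles sum to at most $2\pi-\frac{4\pi}{n+2}$ can be found in $O(n\log n)$ time. This is best possible for $n=4$, and best possible up to an additive $O(n^{-2})$ for all even $n$. For points in convex position we obtain the exact worst-case value $2\pi-\frac{4\pi}{n}$.

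Secondly, we answer the complexity question. For even $n$ the problem is strongly NP-hard, both for points on three parallel lines and for points in general position. It has no fully polynomial time approximation scheme unless P = NP.

**Keywords:** Traveling Salesman Problem, Turning Angle, Worst-Case Bound, NP-Hardness
**MSC2020:** 90C27, 68Q17, 52C10

## 1 Introduction

In quadratic versions of the *Traveling Salesman Problem* (TSP), a tour pays for each pair of consecutive edges. A natural geometric cost for such a pair is the angle by which the tour turns. Minimizing the total turning angle is NP-hard [1]. Maximizing it is easy if the number of points is odd, and the optimal value then does not even depend on their positions [2]. This paper deals with the maximization problem for an even number of points.

### 1.1 Problem definition and related literature

Let $P$ be a set of $n\ge3$ points in the Euclidean plane. A *tour* is a cyclic ordering of $P$. If $u,v,w$ are consecutive in a tour, the *inner angle* at $v$ is the angle in $[0,\pi]$ between $u-v$ and $w-v$, and the *turning angle* is $\pi$ minus the inner angle. Following [2], we write $f(T)$ for the sum of the turning angles of a tour $T$, and we call the sum of the inner angles,
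$$\widehat f(T)=n\pi-f(T),$$
the *reverse objective value*. The *MaxAngle TSP* asks for a tour that maximizes $f$, i.e., minimizes $\widehat f$. We put
$$\operatorname{opt}(P):=\min_T\widehat f(T),\qquad W(n):=\sup_{|P|=n}\operatorname{opt}(P).$$
A set is in *general position* if no three of its points are collinear. It is in *convex position* if all its points are vertices of its convex hull.

The problem was introduced by Aichholzer, Fischer, Fischer, Meier, Pferschy, Pilz and Staněk [2]. The next theorem collects Lemmas 4 and 6 and Theorems 5 and 7 of the preprint version of their paper.

**Theorem 1** ([2]). *Let $P$ be a set of $n\ge3$ points in the plane.*

*(a) If $n$ is odd, then $\operatorname{opt}(P)=\pi$, and an optimal tour can be found in $O(n\log n)$ time.*

*(b) If $n$ is even, then $\operatorname{opt}(P)\le2\pi$.*

*(c) If $n$ is even and $P$ is the vertex set of a regular $n$-gon, then $\operatorname{opt}(P)\ge2\pi-\frac{4\pi}{n}$.*

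The same authors report that for $n=4$ and $n=6$ a regular $(n-1)$-gon together with its center has a larger optimal value than the regular $n$-gon. They ask for the worst instances with even $n\ge8$, and for the complexity of the even case. Their hardness result for arbitrary quadratic costs does not cover angles. Staněk and Arustamyan [8], who base a matching heuristic on Theorem 1(a), still list the complexity of the even case as open in 2026.

A related line of work, started by Fekete and Woeginger [5], bounds the largest inner angle instead of the sum. For even $n$, Dumitrescu, Pach and Tóth [4] achieve $2\pi/3$, and Biniaz [3] achieves $\pi/2$ if $n$ is also sufficiently large.

### 1.2 Our contribution

In Section 2 we give an $O(n\log n)$ time construction which, together with Theorem 1(c), shows that
$$2\pi-\frac{4\pi}{n}\ \le\ W(n)\ \le\ 2\pi-\frac{4\pi}{n+2}\qquad\text{for all even }n\ge4 .$$
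This reduces the gap between the bounds from order $1/n$ to order $1/n^2$. The upper bound is attained for $n=4$. Among sets in convex position, the regular $n$-gon is a worst instance for every even $n$. We do not determine $W(n)$ exactly for even $n\ge6$.

In Section 3 we prove that the even case is strongly NP-hard. Thus the polynomial solvability in Theorem 1(a) does not extend to even $n$ unless P = NP. The reduction also excludes a fully polynomial time approximation scheme (FPTAS) under the same assumption. Section 4 lists the remaining questions.

## 2 MaxAngle TSP with $n$ even: the worst case

Theorem 1(b) is proved in [2] by deleting an arbitrary point, applying Theorem 1(a), and inserting the point into an arbitrary edge. We keep this scheme, but delete a vertex of the convex hull and average over a suitable set of insertions.

We call $\theta\in\mathbb R$ an *argument* of a vector if the vector is a positive multiple of $(\cos\theta,\sin\theta)$. A finite sequence is *unimodal* if it is first nondecreasing and then nonincreasing, where either part may be empty.

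**Lemma 2.** *Let $T$ be a tour whose vertices are colored alternately red and blue. Direct each edge from its blue end to its red end. Let $\varphi_1,\dots,\varphi_n$ be arguments of the directed edges, listed in their order along $T$. If this sequence is unimodal, then*
$$\widehat f(T)\le2\big(\max_i\varphi_i-\min_i\varphi_i\big).$$

*Proof.* The two edges at a vertex either both leave it or both enter it. Hence the inner angle equals the angle between the two directed edges, which is at most the absolute difference of their arguments. With $\varphi_{n+1}:=\varphi_1$ we get $\widehat f(T)\le\sum_{i=1}^n|\varphi_{i+1}-\varphi_i|$. For a unimodal sequence this sum is twice the difference between the maximum and the minimum. □

Now let $n=|P|\ge4$ be even and put $N:=n-1$. Let $q$ be a vertex of the convex hull of $P$, and let $S=(v_0,\dots,v_{N-1})$ be a tour on $P\setminus\{q\}$ with $\widehat f(S)=\pi$. Extend the indices to $\mathbb Z$ by $v_{i+N}:=v_i$, and color the *indices* alternately red and blue. Since $N$ is odd, $i$ and $i+N$ have different colors.

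Part (i) of the next lemma expresses an observation of [2], namely that the edges of such a tour rotate in one direction. Part (iii) locates $q$ with respect to all these edges.

**Lemma 3.** *After applying an isometry of the plane and shifting the indices together with their colors, there are real numbers $\theta_i,\psi_i$, $i\in\mathbb Z$, with the following properties.*

*(i) $\theta_i$ is an argument of $v_r-v_b$, where $r$ is the red and $b$ the blue index in $\{i,i+1\}$. Moreover, $\theta_i\le\theta_{i+1}$ and $\theta_{i+N}=\theta_i+\pi$.*

*(ii) $\psi_i$ is an argument of $q-v_i$, and $\psi_{i+N}=\psi_i$.*

*(iii) For $0\le i\le N-1$, with $r$ and $b$ as in (i),*
$$\theta_i-\pi\le\psi_r\le\psi_b\le\theta_i.\tag{1}$$

*Proof.* Choose the arguments $\theta_i$ successively so that $|\theta_i-\theta_{i-1}|$ is the inner angle of $S$ at $v_i$. The vectors belonging to $i$ and $i+N$ are opposite, so $\theta_{i+N}-\theta_i$ is an odd multiple of $\pi$. On the other hand,
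$$\sum_{j=i+1}^{i+N}|\theta_j-\theta_{j-1}|=\widehat f(S)=\pi.$$
Hence $\theta_0,\dots,\theta_N$ is monotone and $|\theta_N-\theta_0|=\pi$. After a reflection we may assume that it is nondecreasing. Redefining the other terms by $\theta_{i+N}=\theta_i+\pi$ gives (i).

Since $q$ is a vertex of the convex hull, we can rotate the plane so that $q$ lies strictly above all other points. Choosing $\psi_i\in(0,\pi)$ gives (ii).

For (iii) we first show that for every $i\in\mathbb Z$,
$$\theta_i\ge\psi_i\iff\theta_i\ge\psi_{i+1}.\tag{2}$$
This is clear if $\theta_i\notin(0,\pi)$. Otherwise $|\theta_i-\psi_j|<\pi$ for $j\in\{i,i+1\}$, so $\theta_i-\psi_j$ has the sign of $\det\big(q-v_j,(\cos\theta_i,\sin\theta_i)\big)$. This determinant is the same for both values of $j$, because $v_{i+1}-v_i$ is parallel to $(\cos\theta_i,\sin\theta_i)$. This proves (2).

By (2) and (i), $\theta_i\ge\psi_i$ implies $\theta_{i+1}\ge\psi_{i+1}$. As $\theta_i\to\pm\infty$ for $i\to\pm\infty$, we can shift the indices so that $\theta_i\ge\psi_i$ holds exactly for $i\ge0$.

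Let $0\le i\le N-1$. Applying (2) to $i\ge0$ and to $i-N<0$ yields
$$\psi_i,\psi_{i+1}\in(\theta_i-\pi,\theta_i].$$
Finally, $q-v_b=(q-v_r)+(v_r-v_b)$ is the sum of two vectors with arguments $\psi_r$ and $\theta_i$, where $0\le\theta_i-\psi_r<\pi$. So it has an argument in $[\psi_r,\theta_i]$. This argument equals $\psi_b$, since both lie in $(\theta_i-\pi,\theta_i]$. □

**Theorem 4.** *Let $P$ be a set of $n\ge4$ points in the plane, $n$ even. A tour $T$ with*
$$\widehat f(T)\le2\pi-\frac{4\pi}{n+2}$$
*can be constructed in $O(n\log n)$ time. If $P$ is in convex position, this tour satisfies $\widehat f(T)\le2\pi-\frac{4\pi}{n}$.*

*Proof.* Let $q$ be the lexicographically largest point of $P$, and compute $S$ by Theorem 1(a). Inserting $q$ into the edge $v_iv_{i+1}$ gives the tour
$$T_i:=(q,v_{i+1},\dots,v_{i+N}),\qquad 0\le i\le N-1 .$$
We output the best of these tours. An insertion affects only three inner angles, so this last step takes $O(n)$ time.

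For the analysis we use Lemma 3. Define the *gain* of $T_i$ as $g_i:=\pi-\frac12\widehat f(T_i)$, and put
$$t_{-1}:=\psi_0,\qquad t_i:=\theta_i\quad(0\le i\le N-1),\qquad t_N:=\psi_0+\pi .$$
In $T_i$ we give $v_{i+1},\dots,v_{i+N}$ the colors of their indices, and we give $q$ the color of $i$. This coloring alternates along $T_i$.

We claim that
$$g_i\ge t_{i+1}-t_{i-1}\qquad\text{for every blue } i\in\{0,\dots,N-1\}.\tag{3}$$
For blue $i$, the directed edges of $T_i$, starting with $v_{i+1}v_{i+2}$, have the arguments
$$\theta_{i+1},\ \dots,\ \theta_{i+N-1}=\theta_{i-1}+\pi,\quad \psi_i+\pi,\quad \psi_{i+1}+\pi .$$
The terms up to $\theta_{i+N-1}$ are nondecreasing, and $\psi_i\ge\psi_{i+1}$ by (1). So the sequence is unimodal, and Lemma 2 gives
$$g_i\ge\min\{\theta_{i+1},\psi_{i+1}+\pi\}-\max\{\theta_{i-1},\psi_i\}.$$
By (1), the minimum is $\theta_{i+1}$ if $i\le N-2$, and the maximum is $\theta_{i-1}$ if $i\ge1$. In the two boundary cases, (1) gives $\theta_N=\theta_0+\pi\ge\psi_N+\pi$ and $\theta_{-1}=\theta_{N-1}-\pi\le\psi_0$. Thus the minimum is always $t_{i+1}$ and the maximum is always $t_{i-1}$, which proves (3).

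*Case 1: the index $0$ is blue.* Summing (3) over the $n/2$ indices $0,2,\dots,N-1$ gives a total gain of at least $t_N-t_{-1}=\pi$. Hence some $g_i$ is at least $2\pi/n$, and $\widehat f(T_i)\le2\pi-4\pi/n$.

*Case 2: the index $0$ is red.* Summing (3) over the $n/2-1$ indices $1,3,\dots,N-2$ gives a total gain of at least $t_{N-1}-t_0$. We also use $T_0$ and $T_{N-1}$, in which $q$ is red.

The directed edges of $T_0$, starting with $v_Nq$, have the arguments
$$\psi_0,\ \psi_1,\ \theta_1,\ \dots,\ \theta_{N-1}.$$
This sequence is nondecreasing by (1) for $i=0$. Hence $g_0\ge\pi-(\theta_{N-1}-\psi_0)=t_N-t_{N-1}$.

The directed edges of $T_{N-1}$, starting with $v_Nv_{N+1}$, have the arguments
$$\theta_0+\pi,\ \dots,\ \theta_{N-2}+\pi,\quad \psi_{N-1}+2\pi,\quad \psi_N+2\pi .$$
This sequence is nondecreasing by (1) for $i=N-1$. Hence $g_{N-1}\ge\theta_0-\psi_0=t_0-t_{-1}$.

Altogether we have $n/2+1$ tours with total gain at least $t_N-t_{-1}=\pi$. One of them has gain at least $2\pi/(n+2)$, which gives the first bound.

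It remains to show that Case 2 does not occur in convex position. If $0$ is red, then $v_0-v_{-1}$ and $v_0-v_1$ have the arguments $\theta_{-1}$ and $\theta_0$, and we saw that $\theta_{-1}\le\psi_0\le\theta_0$. If $\theta_0-\theta_{-1}=\pi$, then $v_0$ lies between $v_{-1}$ and $v_1$. Otherwise
$$q-v_0=\lambda(v_0-v_{-1})+\mu(v_0-v_1)$$
for some $\lambda,\mu\ge0$, so $v_0$ is a convex combination of $q$, $v_{-1}$ and $v_1$. In both situations $v_0$ is not a vertex of the convex hull. □

**Corollary 5.** *For every even $n\ge4$,*
$$0\le W(n)-\Big(2\pi-\frac{4\pi}{n}\Big)\le\frac{8\pi}{n(n+2)},$$
*and the maximum of $\operatorname{opt}(P)$ over $n$-point sets in convex position is exactly $2\pi-\frac{4\pi}{n}$. Moreover, $W(4)=\frac{4\pi}{3}$.*

*Proof.* The first two statements combine Theorem 4 with Theorem 1(c). Theorem 4 also gives $W(4)\le\frac{4\pi}3$. Every tour through the corners and the center of an equilateral triangle has the inner angles $\frac\pi6,\frac{2\pi}3,\frac\pi6,\frac\pi3$, so equality holds. □

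## 3 MaxAngle TSP with $n$ even: complexity

We construct very flat point sets, in which the inner angles of a good tour are nearly proportional to differences of slopes. A gadget of five points can be traversed at minimum cost in two ways, which differ in the slopes of the first and last edges. Distant points connect the gadgets, and each of them prescribes a slope. The slope thus acts like the machine state in the sequencing problem of Gilmore and Gomory [7]. That problem is polynomially solvable, and the hardness here comes from the choice within each gadget.

### 3.1 An auxiliary selection problem

An *item* is a triple $(s,a,b)$ of integers with $s\ge0$, $a\ge1$ and $b\ge2$. It *offers* the two unordered pairs
$$\{s,\ s+a+b\}\qquad\text{and}\qquad\{s+a,\ s+b\}.\tag{4}$$
An instance of *Pair Selection* consists of $k\ge3$ items and $k$ nonnegative integer *labels* $\ell_1,\dots,\ell_k$, not necessarily distinct. A *solution* is a cyclic arrangement of all items and labels, alternating between the two kinds, in which the two labels next to each item form a pair that it offers.

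Regard pairs as edges between integers. By Euler's theorem, a solution exists if and only if one can select one pair from each item so that the selected edges form a connected multigraph in which the degree of each integer is twice its multiplicity among the labels.

**Lemma 6.** *Pair Selection is NP-hard even if all numbers are bounded by a polynomial in $k$.*

*Proof.* We reduce from the NP-complete problem *3-Dimensional Matching* [6]. Given disjoint sets $X,Y,Z$ of equal size and $R\subseteq X\times Y\times Z$, it asks whether some subset of $R$ covers every element exactly once. We may assume that $R\neq\emptyset$ and that each element $e$ lies in $\nu(e)\ge1$ triples.

Identify the elements and the triples with the distinct numbers $10,20,30,\dots$. Put
$$e':=e+2\quad(e\in X\cup Y),\qquad e':=e-4\quad(e\in Z),$$
$$\tau_1:=\tau+4,\qquad\tau_2:=\tau+2,\qquad\tau_3:=\tau\qquad(\tau\in R),$$
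where subscripts are read modulo 3. The numbers $e,e',\tau_j$ are distinct positive even integers. Let $U$ be the set of all of them.

For each $\tau=(e_1,e_2,e_3)\in R$ and each $j\in\{1,2,3\}$, create a *choice item* $(\tau,j)$ offering
$$\{e_j,\tau_j\}\quad\text{("on")}\qquad\text{and}\qquad\{e_j',\tau_{j+1}\}\quad\text{("off")}.$$
These pairs consist of four distinct positive integers and have equal sums, so they are of the form (4). Define the *demands*
$$d(e):=1,\qquad d(e'):=\nu(e)-1,\qquad d(\tau_j):=1 .$$
They sum to $6|R|$, so the number of odd demands is even.

Let $F$ be a multigraph on $U$ consisting of a cycle through all of $U$ and a perfect matching on the numbers of odd demand. For each edge $\{u,v\}$ of $F$ with $u<v$, create the *fixed item* $(u-1,\,1,\,v-u+1)$. It offers $\{u,v\}$ and $\{u-1,v+1\}$. Finally, take each $u\in U$ as a label exactly $\frac12(d(u)+\deg_F(u))$ times. There are $k=3|R|+|E(F)|$ items and equally many labels, and all numbers are $O(k)$.

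All labels are even, so a solution selects $\{u,v\}$ from every fixed item. The selected multigraph then has vertex set $U$ and contains $F$, so it is connected. Hence a solution exists if and only if the choice items can be set so that they contribute degree exactly $d(u)$ to each $u\in U$.

The condition at $\tau_j$ says that $(\tau,j)$ is on if and only if $(\tau,j-1)$ is on. So the three items of each triple must be in the same state. The condition at $e$ then says that exactly one triple containing $e$ is on, and this implies the condition at $e'$. Thus the admissible settings correspond to the solutions of the matching instance. □

### 3.2 The point set

Consider an instance with items $(s_i,a_i,b_i)$ and labels $\ell_j$, where $1\le i,j\le k$. Let $C$ be the largest of the numbers $s_i+a_i+b_i$ and $\ell_j$, and put
$$K:=\sum_{i=1}^k(a_i+b_i),\qquad M:=K+2C+2,\qquad D:=16k(k+1)M .$$
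Item $i$ is represented by the *gadget* $A_i\cup B_i$, and label $\ell_j$ by the *connector* $z_j$:
$$\begin{aligned}
A_i&:=\{(0,\ iM),\ (0,\ iM-a_i)\},\\
B_i&:=\{(1,\ iM+s_i),\ (1,\ iM+s_i+1),\ (1,\ iM+s_i+b_i)\},\\
z_j&:=(1-D,\ j-\ell_jD).
\end{aligned}$$
These $n=6k$ points are distinct and lie on three vertical lines. Call this set $P_0$, and let $B:=\bigcup_iB_i$.

All gadget points have ordinates in $[0,(k+1)M]$. The segment from $z_j$ to a point $(1,y)\in B$ therefore has a slope $\sigma$ with
$$|\sigma-\ell_j|=\frac{|y-j|}{D}\le\frac1{16k}.\tag{5}$$
A non-vertical segment between two gadget points has slope at most $(k+1)M$ in absolute value. For a segment between a connector and a gadget point, the corresponding bound is $(C+1)D/(D-1)\le M$. In particular, all slopes of non-vertical segments lie in $[-D,D]$.

Call a tour *flat* if it has no vertical edge. A flat tour has no edge inside $B$. Since $|B|=n/2$, it alternates between $B$ and $P_0\setminus B$. Its *variation* $\operatorname{var}(T)$ is the sum, over all vertices, of the absolute difference between the slopes of the two incident edges.

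**Lemma 7.** *If the Pair Selection instance has a solution, then some flat tour $T$ on $P_0$ has $\operatorname{var}(T)\le K+\frac14$. Otherwise every flat tour $T$ has $\operatorname{var}(T)\ge K+\frac34$.*

*Proof.* Suppose first that a flat tour contains an edge between $A_i$ and $B_{i'}$ with $i\ne i'$. The slope of this edge is at least $M-C$ in absolute value. The tour also contains an edge at a connector, whose slope is at most $C+1$ in absolute value by (5). So its variation is at least $M-2C-1=K+1$.

Call the other flat tours *proper*. In a proper tour, each of the two points of $A_i$ has both neighbors in $B_i$. They cannot have the same two neighbors, since this would close a cycle of length four. Hence gadget $i$ is traversed as a path
$$(p,u,p',u',p''),\qquad\{u,u'\}=A_i,\quad\{p,p',p''\}=B_i,\tag{6}$$
and these $k$ paths alternate with the $k$ connectors. Conversely, every such arrangement is a proper tour.

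In a proper tour $T$, replace the slopes of both edges at each $z_j$ by $\ell_j$, and let $V(T)$ be the resulting variation. We change $2k$ slopes, each of which occurs in two terms. So (5) gives
$$|\operatorname{var}(T)-V(T)|\le\tfrac14.\tag{7}$$
All slopes are now integers, and hence so is $V(T)$. We determine the contributions of the vertices to it.

- A connector contributes $0$.
- Writing $y(\cdot)$ for the ordinate, the three inner vertices of (6) contribute
$$|y(p)-y(p')|+a_i+|y(p')-y(p'')|\ \ge\ a_i+b_i,$$
with equality if and only if $p'$ is the middle point of $B_i$.
- An end of (6) that is adjacent to $z_j$ contributes $|\sigma-\ell_j|$, where $\sigma$ is the slope of the path edge at that end.

Let $p'$ be the middle point of $B_i$, and orient (6) so that $p$ is the lowest point of $B_i$. If $u=(0,iM)$, the first and last edges have the slopes $s_i$ and $s_i+a_i+b_i$. If $u=(0,iM-a_i)$, they have the slopes $s_i+a_i$ and $s_i+b_i$. These are the two pairs offered by item $i$, and either path can be traversed in either direction.

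It follows that $V(T)\ge K$ for all proper tours, and that a proper tour with $V(T)=K$ exists if and only if the instance has a solution. If there is no solution, then $V(T)\ge K+1$ by integrality. Now (7) completes the proof. □

### 3.3 From slopes to angles

**Theorem 8.** *Given an even number $n$ of points $P\subset\mathbb Z^2$ and a rational number $c$, it is NP-hard to decide whether $\operatorname{opt}(P)\le c$. This holds even if the coordinates, and the numerator and denominator of $c$, are bounded by a polynomial in $n$. It remains true under either one of the following additional restrictions:*

*(a) $P$ lies on three parallel lines;*

*(b) $P$ is in general position.*

*Proof.* Take an instance as in Lemma 6 and construct $P_0$. Let $P$ be obtained from $P_0$ by multiplying all abscissas by $\Lambda:=D^2$, and put
$$c:=\frac{K+1/2}{\Lambda}.$$
All these numbers are polynomially bounded in $n=6k$. We identify tours on $P$ with tours on $P_0$. Angles are measured in $P$ and slopes in $P_0$, so an edge of slope $\sigma$ has inclination $\arctan(\sigma/\Lambda)$.

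Let $T$ be flat. As $T$ alternates between $B$ and its complement, the two neighbors of a vertex lie either both to its left or both to its right. The inner angle between edges of slopes $\sigma$ and $\sigma'$ is therefore $|\arctan(\sigma/\Lambda)-\arctan(\sigma'/\Lambda)|$. From $|\arctan x-x|\le|x|^3/3$ and $|\sigma|,|\sigma'|\le D$ we get
$$\big|\Lambda\widehat f(T)-\operatorname{var}(T)\big|\le2n\cdot\frac{D^3}{3\Lambda^2}=\frac{4k}{D}\le\frac18.\tag{8}$$

Now let $T$ be a tour that is not flat. Besides a vertical edge it has a non-vertical one, whose inclination is at most $1/D$ in absolute value. The angle between undirected lines satisfies the triangle inequality, and for two consecutive edges it is at most their inner angle. Hence
$$\widehat f(T)\ge\frac\pi2-\frac1D>1>\frac{K+1}{\Lambda}.$$

Together with Lemma 7 and (8), this shows that
$$\begin{aligned}
\operatorname{opt}(P)&\le c-\tfrac1{8\Lambda}&&\text{if the instance has a solution,}\\
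\operatorname{opt}(P)&\ge c+\tfrac1{8\Lambda}&&\text{otherwise.}
\end{aligned}\tag{9}$$
This proves hardness under restriction (a).

For (b) we use the standard perturbation along a parabola. Write $P=\{p_1,\dots,p_n\}$, put $Q:=128n^3\Lambda$, and replace $p_i$ by $Qp_i+(i,i^2)$. For $h<i<j$, the orientation determinant of the three new points is congruent modulo $Q$ to $(i-h)(j-h)(j-i)$. This product lies strictly between $0$ and $Q$, so no three new points are collinear.

Scaling by $Q$ preserves angles and gives every edge vector length at least $Q$. The perturbation then adds a vector of length at most $2n^2$ to it, which changes its direction by at most $\arcsin(2n^2/Q)\le4n^2/Q$. Thus the reverse objective value of each tour changes by at most $8n^3/Q=1/(16\Lambda)$. The new set satisfies (9) with $\frac1{16\Lambda}$ in place of $\frac1{8\Lambda}$, and its coordinates are still polynomially bounded. □

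**Corollary 9.** *Unless P = NP, there is no FPTAS for maximizing $f$ or for minimizing $\widehat f$ on planar point sets of even size, even under restriction (a) or (b) of Theorem 8.*

*Proof.* Both objective values are at most $n\pi$. On the instances above, an FPTAS with $\varepsilon=1/(128n\Lambda)$ would return, in polynomial time, a tour $T$ with $\widehat f(T)\le\operatorname{opt}(P)+\frac1{32\Lambda}$. Then $\widehat f(T)\le c-\frac1{32\Lambda}$ if the Pair Selection instance has a solution, and $\widehat f(T)\ge c+\frac1{16\Lambda}$ otherwise. Evaluating $\widehat f(T)$ to within $\frac1{64\Lambda}$ takes polynomial time and distinguishes the two cases. □

**Remark 10.** A polynomial time approximation scheme for maximizing $f$ follows already from the construction behind Theorem 1(b). It yields a tour with $f(T)\ge(n-2)\pi$, which is at least $1-2/n$ times the optimum, and for $n<2/\varepsilon$ all tours can be enumerated. By Corollary 9, no such scheme is fully polynomial unless P = NP.

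## 4 Conclusions

The complexity of the planar MaxAngle TSP depends on the parity of the number of points. The odd case is solvable in $O(n\log n)$ time [2], while the even case is strongly NP-hard. For even $n$ one can nevertheless construct, in $O(n\log n)$ time, a tour with reverse objective value at most $2\pi-\frac{4\pi}{n+2}$. This gives $W(n)=2\pi-\frac{4\pi}{n}+O(n^{-2})$ for even $n$.

The exact value of $W(n)$ for even $n\ge6$ remains open. In particular, we do not know whether the regular $n$-gon is a worst instance for all large even $n$. Our results also leave open whether $\widehat f$ can be approximated within a constant factor in polynomial time.
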